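# Saddle avoidance for a Lagrange and barrier function iterative algorithm with exact line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang and Xu (2001) proved that, for a fixed barrier parameter, the limit points of their algorithm for the traveling salesman problem are stationary. They left open whether these points are local minimum points. We answer this question for the algorithm with exact multipliers and exact line search. Consider any instance with $n\ge3$ cities, any barrier parameter, and any coefficient $\rho$ of the negative quadratic term other than at most $(n-1)^2$ explicit values. From almost every starting point, the iterates converge to a point where the Hessian is positive semidefinite on the feasible directions. For all but finitely many barrier parameters, this point is a strict local minimum point and the convergence is linear. An example shows that these finitely many exceptions cannot be dropped. If the search interval $[0,1]$ is shortened to $[0,\bar\theta]$ with $\bar\theta<1$, no value of $\rho$ is excluded. The conclusions then hold for every polynomial objective on every standard-form polytope of dimension at least two that has a rational constraint matrix and a positive point.

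*Keywords:* Traveling salesman problem; Entropy-type barrier function; Exact line search; Saddle point; Local minimum point

## 1. Introduction

Continuous methods for the traveling salesman problem (TSP) often start from the formulation of Hopfield and Tank (1985), in which a tour is a permutation matrix and its length is a quadratic function. Xu (1994) relaxed the permutation matrices to doubly stochastic ones, using Lagrange multipliers and an entropy-type barrier. The softassign algorithm of Rangarajan, Gold and Mjolsness (1996) adds a negative quadratic term. Its convergence was established by Rangarajan, Yuille and Mjolsness (1999) under a concavity assumption.

Dang and Xu (2001) removed that assumption by adding a line search. Their main result, Theorem 3, states that every limit point is a stationary point of the barrier problem. They observed that the limit is usually a local minimum point, but did not prove it. The distinction matters: the matrix with all entries $1/n$ is stationary for every instance and every barrier parameter, and it says nothing about a tour.

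The iteration is a generalized conditional gradient method in the sense of Bredies, Lorenz and Maass (2009). Ghadimi (2019) gave complexity bounds for such methods on nonconvex problems. Marks, Rioux and Passeggeri (2026) studied the same iteration, with a fixed step, for entropic Gromov–Wasserstein problems. They bounded the least squared residual after $J$ steps by $O(1/J)$. These are first-order guarantees.

Second-order guarantees for descent methods come from stable manifold theory. Lee, Simchowitz, Jordan and Recht (2016) and Lee et al. (2019) proved that several methods with constant steps avoid strict saddle points from almost every start. The former paper warns that methods with exact line search may get stuck. Muşat and Boumal (2026) treated step lengths that vary but are fixed in advance. Muşat and Boumal (2025) treated a modified Armijo search whose step eventually becomes constant, for almost every initial step length. None of these results applies to the algorithm of Dang and Xu. Its step depends on the iterate and need not settle, and its iteration map need not be differentiable at a saddle point.

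In this paper we prove that the algorithm avoids all strict saddle points, degenerate or not, from almost every start. The instance is arbitrary. For the search interval $[0,1]$ we need one explicit nonsingularity condition, and for any shorter interval we need none. For all but finitely many barrier parameters, it follows that the limit is a strict local minimum point. We also show that the limit rounds to a tour if $\rho$ exceeds twice the largest distance and the barrier parameter is below an explicit bound. Multipliers and line searches are exact throughout.

The proof has a global and a local part. The global part shows that a step cannot send a set of positive measure into a null set. Muşat and Boumal (2025) emphasized this property and obtained it for generic step lengths. We derive it for the given objective from the transcendence theorem of Ax (1971). The idea of using Ax's theorem to exclude curves of critical points is taken from work on Gaussian mixtures by Wang (2026), Améndola and Rodriguez (2026) and Okuno (2026). Here it is also applied to the fibers of the iteration map. The local part extends the two-step asymptotics of Akaike (1959) and Forsythe (1968) to bounded steps and a variable metric, and then uses an invariant cone in the manner of Hadamard and Perron.

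Section 2 introduces the barrier problem and its properties. Section 3 states the algorithm and proves the main theorem, apart from the local result, which is proved in Section 4. Section 5 gives consequences for the TSP and two examples. Section 6 contains concluding remarks.

## 2. Entropy-type barrier function

Let $d_{ij}$ be the distance from city $i$ to city $j$, and let $n\ge3$. The relaxed TSP minimizes

$$e_0(v)=\sum_{i,j,k}d_{ij}v_{ik}v_{j,k+1}-\frac{\rho}{2}\sum_{i,j}v_{ij}^2\tag{1}$$

over the doubly stochastic matrices, where the index $k+1$ is read modulo $n$.

We work in a more general setting. Let $\mathcal A\subset\mathbb R^N$ be an affine subspace with direction space $V$, and let $P=\{v\in\mathcal A: v\ge0\}$. The following is assumed throughout.

**Assumption A.** The set $P$ is bounded and contains a positive vector. The space $V$ is spanned by integer vectors and has dimension $m\ge2$. The objective $e_0$ is a polynomial.

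For the TSP, $V$ consists of the matrices with zero row and column sums, and $m=(n-1)^2$.

For $\beta>0$, the barrier problem is

$$\min_{v\in P}\ f(v)=e_0(v)+\beta b(v),\qquad b(v)=\sum_i(v_i\ln v_i-v_i).\tag{2}$$

Let $P^\circ$ be the set of positive points of $P$. A point $v\in P^\circ$ is *stationary* if $\nabla f(v)\perp V$. Hessians are always restricted to $V$. A stationary point is *degenerate* if its Hessian is singular, and is a *strict saddle point* if its Hessian has a negative eigenvalue. Null sets refer to Lebesgue measure on $\mathcal A$. Logarithms of vectors are taken componentwise.

Let $h(v)$ be the minimum point of $w\mapsto\nabla e_0(v)\cdot w+\beta b(w)$ on $P$, and let

$$u(v)=h(v)-v.$$

**Lemma 1.** The map $h:\mathbb R^N\to P^\circ$ is analytic and is characterized by

$$\beta\ln h(v)+\nabla e_0(v)\perp V.\tag{3}$$

The derivative $Dh(v):V\to V$ is invertible exactly when the Hessian of $e_0$ at $v$ is nonsingular. There is an analytic family of inner products $M(v)$ on $V$ such that

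$$\nabla f(v)\cdot X=-M(v)[u(v),X],\qquad v\in P^\circ,\ X\in V.\tag{4}$$

**Proof.** The function defining $h(v)$ is strictly convex. Its slope from a point with a zero component toward a positive point is $-\infty$. Hence its minimum point is unique, positive and characterized by (3). The form $\sum_iX_iY_i/h_i$ is positive definite on $V$, so the implicit function theorem shows that $h$ is analytic. Differentiating (3) gives

$$\beta\sum_i X_i\,(Dh(v)Y)_i/h_i(v)=-X^{\mathrm T}\nabla^2e_0(v)Y,\qquad X,Y\in V,\tag{5}$$

which proves the claim about $Dh$. By (3), $\nabla f(v)\cdot X=\beta(\ln v-\ln h(v))\cdot X$. Thus (4) holds with

$$M(v)[X,Y]=\beta\sum_iX_iY_i\int_0^1\frac{dt}{v_i+tu_i(v)}.\qquad\square$$

In particular, $v$ is stationary exactly when $u(v)=0$. For the TSP, (3) says that $h(v)$ is the doubly stochastic scaling of the matrix $\exp(-\nabla e_0(v)/\beta)$. This is the point denoted by $h(v,r(v),c(v))$ in Dang and Xu (2001).

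We use the following form of Theorem 3 of Ax (1971). *If $k\ge1$ analytic functions $z_1,\dots,z_k$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.* By an *arc* we mean an analytic map defined on an open interval.

**Lemma 2.** Let $\Phi:\mathbb R^{N+1}\to\mathbb R^N$ be a polynomial map. Let $(w(s),t(s))$ be an arc in $P^\circ\times\mathbb R$, with $w$ nonconstant, such that

$$\ln w(s)-\Phi(w(s),t(s))\perp V.$$

Let $W$ be the set of integer vectors $a\in V$ for which $a\cdot\ln w(s)$ is constant. Fix $w_0=w(s_0)$, and put

$$F=\{w\in P^\circ:\ a\cdot\ln w=a\cdot\ln w_0\ \text{ for all }a\in W\}.$$

Then every polynomial that vanishes on the arc also vanishes at $(w,t)$ for all $w\in F$ near $w_0$ and all $t\in\mathbb R$.

**Proof.** Choose a basis $a_1,\dots,a_m$ of $V$ consisting of integer vectors, such that $a_{k+1},\dots,a_m$ belong to $W$ and span the same space as $W$. The map $w\mapsto(a_j\cdot\ln w)_{j\le m}$ is injective on $P^\circ$, because $(\ln w-\ln w')\cdot(w-w')>0$ for $w\ne w'$. Since $w(s)$ is nonconstant, $k\ge1$.

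The functions $z_j=a_j\cdot\ln w(s)$, $j\le k$, are linearly independent over $\mathbb Q$ modulo constants. Both $z_j=a_j\cdot\Phi(w,t)$ and the Laurent monomial $e^{z_j}=w^{a_j}$ belong to the field $\mathbb C(w(s),t(s))$. By Ax's theorem this field has transcendence degree at least $k+1$. Hence the complex Zariski closure $Y$ of the arc, which is irreducible, has dimension at least $k+1$ at each of its points.

The form $\sum_iX_iX_i'/w_{0,i}$ is positive definite on $V$. Therefore $w^{a_1},\dots,w^{a_m}$ are holomorphic coordinates near $w_0$ on the complexification of $\mathcal A$. Near $(w_0,t(s_0))$, the equations $w^{a_j}=w_0^{a_j}$, $j>k$, with $t$ free, define a complex manifold of dimension $k+1$. This manifold locally contains $Y$, so the two coincide near that point.

A polynomial that vanishes on the arc thus vanishes for $w\in F$ near $w_0$ and $t$ near $t(s_0)$. Being a polynomial in $t$, it vanishes for all $t$. □

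The first application is an auxiliary finiteness statement, modeled on the Gaussian mixture results cited above.

**Lemma 3.** For each $\beta>0$, problem (2) has finitely many stationary points. The set $\mathcal B$ of those $\beta>0$ for which some stationary point is degenerate is finite.

**Proof.** A real analytic set that contains no nonconstant arc is discrete, by the curve selection lemma (Łojasiewicz, 1965). A discrete set defined by polynomials and the real exponential function is finite, by o-minimality (Wilkie, 1996). It therefore suffices to exclude nonconstant arcs.

Put $t=1/\beta$. Stationarity of $w$ means that $\ln w+t\nabla e_0(w)\perp V$. A nonconstant arc of stationary points with $t=t_0$ fixed would contradict Lemma 2, applied to the polynomial $t-t_0$.

Next, let $p(w,t)$ be the determinant of $t\nabla^2e_0(w)+\operatorname{diag}(1/w_i)$ on $V$, multiplied by $(\prod_iw_i)^m$. This is a polynomial, and $p(w,0)>0$ on $P^\circ$. Consider an arc of stationary pairs $(w,t)$ on which $p=0$. If $w$ were nonconstant, Lemma 2 would give $p(w_0,0)=0$. Hence $w$ is constant. Then $t$ is a root of a fixed nonzero polynomial and is also constant. So there are only finitely many degenerate stationary pairs. □

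## 3. The algorithm

Fix $\bar\theta\in(0,1]$. Starting from $v^0\in P^\circ$, the algorithm computes

$$v^{k+1}=v^k+\theta_ku(v^k),\qquad \theta_k\in\operatorname*{argmin}_{0\le\theta\le\bar\theta}f(v^k+\theta u(v^k)).\tag{6}$$

Ties may be broken in any way. For $\bar\theta=1$ this is iteration (12) of Dang and Xu (2001).

**Condition N.** Either $\bar\theta<1$, or the Hessian of $e_0$ is nonsingular at some point of $\mathcal A$.

For the TSP objective (1), the Hessian is $Q_0-\rho I$, where $Q_0$ is a symmetric operator on $V$ determined by the distances. Thus Condition N can fail only if $\bar\theta=1$ and $\rho$ is one of the at most $(n-1)^2$ eigenvalues of $Q_0$.

**Theorem 1.** Let Assumption A and Condition N hold, and let $\beta>0$.

1. Every sequence generated by (6) converges to a stationary point of (2).
2. There is a null set such that, for every $v^0$ outside it, the Hessian of $f$ at the limit is positive semidefinite.
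3. If $\beta$ is not in the finite set $\mathcal B$, then for every such $v^0$ the limit $v^*$ is a strict local minimum point with positive definite Hessian. Moreover, $|v^k-v^*|\le Cq^k$ for some $C>0$ and $q<1$ depending on the sequence.

Two of the steps in the proof are easier to state abstractly. Let $f$ be analytic on an open subset of $\mathbb R^m$, let $M$ be an analytic field of positive definite matrices there, and put $u=-M^{-1}\nabla f$. A *line search sequence* is a sequence $x_{k+1}=x_k+\theta_ku(x_k)$ in which $\theta_k$ minimizes $f(x_k+\theta u(x_k))$ over $[0,1]$, and whose search segments all lie in one compact subset of the domain.

The sequences (6) are of this kind. Indeed, identify $\mathcal A$ with $\mathbb R^m$ and use (4), replacing $u$ by $\bar\theta u$ and $M$ by $M/\bar\theta$. All search segments lie in the convex hull of $\{v^0\}\cup h(P)$, which is a compact subset of $P^\circ$.

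The next lemma is the standard Łojasiewicz argument; compare Absil, Mahony and Andrews (2005).

**Lemma 4.** Every line search sequence satisfies $\sum_k|u(x_k)|<\infty$ and converges to a stationary point. If that point is nondegenerate, the distance to it is at most $Cq^k$ for some $C>0$ and $q<1$.

**Proof.** Write $f_k=f(x_k)$ and $u_k=u(x_k)$. On the compact set, $M$ is uniformly positive definite, and $M$ and $\nabla^2f$ are bounded. Comparison with a sufficiently small fixed step gives

$$f_k-f_{k+1}\ge\gamma|u_k|^2$$

for some $\gamma>0$. Let $f_k\downarrow f_*$. If $f_k=f_*$ for some $k$, the sequence is eventually constant and stationary, so assume otherwise.

The gradient inequality of Łojasiewicz (1965) and compactness give $\alpha\in(0,1)$ such that $(f_k-f_*)^\alpha\le C|u_k|$ for large $k$. By concavity,

$$(f_k-f_*)^{1-\alpha}-(f_{k+1}-f_*)^{1-\alpha}\ge(1-\alpha)\frac{f_k-f_{k+1}}{(f_k-f_*)^\alpha}\ge\frac{(1-\alpha)\gamma}{C}|u_k|.$$

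Summation gives $\sum_k|u_k|<\infty$. Hence $x_k$ converges to a point $x^*$ with $u(x^*)=0$.

If $x^*$ is nondegenerate, then for large $k$

$$f_k-f_*\le C_1|x_k-x^*|^2\le C_2|u_k|^2\le C_3(f_k-f_{k+1}).$$

Thus $f_k-f_*$ decays geometrically, and so does $|x_k-x^*|$. □

We now prove the global part. Here $u=h-v$ has its original meaning.

**Lemma 5.** Let Condition N hold, and suppose that $e_0$ is not affine on $\mathcal A$. If $E\subset P^\circ$ is null, then so is the set of points from which one step of (6) can lead into $E$.

**Proof.** We begin with a null set of exceptional points. For an integer vector $a\in V$, put $\varphi_a=a\cdot\nabla e_0$. Let $Z$ be the set of $v\in P^\circ$ for which some $\varphi_a$ is constant on $v+\mathbb Ru(v)$ but not on $\mathcal A$.

Suppose that $\varphi_a$ is nonconstant on $\mathcal A$, and let $\varphi_a^{\rm top}$ be the leading homogeneous part of its restriction, a nonzero form on $V$. If $\varphi_a$ is constant on $v+\mathbb Ru(v)$, then $\varphi_a^{\rm top}(u(v))=0$. Since $h$ is bounded, $u(v+\lambda X)/\lambda\to-X$ as $\lambda\to\infty$ for every $X\in V$. Hence the analytic function $\varphi_a^{\rm top}\circ u$ is not identically zero on $\mathcal A$. There are countably many $a$, so $Z$ is null.

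*Claim.* Let $U\subset P^\circ$ be open and connected, let $\vartheta:U\to(0,1)$ be analytic, and put $S(v)=v+\vartheta(v)u(v)$. Suppose that $\vartheta$ is constant, or that $\nabla f(S(v))\cdot u(v)=0$ on $U$. Then $\det DS$ is not identically zero.

Consider a nonconstant arc $v(s)$ in $U$ on which $S$ has a constant value $y$. Along it, put $w=h(v)$ and $t=\vartheta/(1-\vartheta)$. By (3),

$$v=y+t(y-w),\qquad \ln w+\beta^{-1}\nabla e_0\big(y+t(y-w)\big)\perp V.\tag{7}$$

If $t$ had a constant value $t_0$, then $w$ would be nonconstant, and the polynomial $t-t_0$ would contradict Lemma 2. We have shown:

$$\text{$S$ and $\vartheta$ cannot both be constant on a nonconstant arc in $U$.}\tag{8}$$

Suppose that $\det DS\equiv0$. Shrink $U$ to a ball on which $DS$ has constant rank. By the analytic rank theorem, each point of $U$ lies on a nonconstant arc on which $S$ is constant. By (8), $\vartheta$ is nonconstant, so the orthogonality hypothesis holds.

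Take such an arc through a point $v_0\in U\setminus Z$, and put $y=S(v_0)$ and $w_0=h(v_0)$. The line $\ell=y+\mathbb R(y-w_0)$ equals $v_0+\mathbb Ru(v_0)$.

Suppose first that $w$ is constant on the arc. Then $v(s)$ covers a nontrivial segment of $\ell$, and every $\varphi_a=-\beta a\cdot\ln w_0$ is constant on that segment, hence on $\ell$. Since $v_0\notin Z$, every $\varphi_a$ is constant on $\mathcal A$. This makes $e_0$ affine on $\mathcal A$, contrary to the hypothesis.

So $w$ is nonconstant, and Lemma 2 applies to (7). For $a\in W$, the polynomial

$$\varphi_a\big(y+t(y-w)\big)+\beta a\cdot\ln w_0$$

vanishes on the arc. It therefore vanishes at $(w_0,t)$ for all $t$. Thus $\varphi_a$ is constant on $\ell$, and hence on $\mathcal A$. By (3), $a\cdot\ln h$ is constant on $\mathcal A$. It follows that $h(\mathcal A)\subset F$.

The polynomial $\nabla f(y)\cdot(w-y)$ also vanishes on the arc, because $w-y=(1-\vartheta)u(v)$. Lemma 2 now gives

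$$\nabla f(y)\cdot(h(v)-y)=0$$

for all $v\in\mathcal A$ near $v_0$. By analyticity, this holds on all of $\mathcal A$. Taking $v=y$ and using (4), we find that $y$ is stationary.

Thus $S$ maps the dense set $U\setminus Z$ into the set of stationary points, which is finite by Lemma 3. By continuity, $S$ is constant on $U$. Since $m\ge2$, some level set of $\vartheta$ contains a nonconstant arc. This contradicts (8) and proves the claim.

An analytic map on a connected open set whose Jacobian determinant is not identically zero is a local diffeomorphism outside a null set. Preimages of null sets under it are therefore null. This applies to the step $v\mapsto v+\bar\theta u(v)$, by the claim if $\bar\theta<1$, and by Lemma 1 and Condition N if $\bar\theta=1$.

It remains to consider steps $0<\theta<\bar\theta$ from nonstationary points. Such a step is a zero of

$$\Psi(v,\theta)=\nabla f(v+\theta u(v))\cdot u(v).$$

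Since $\Psi(v,0)<0$, this zero has a finite order $j\ge1$ in $\theta$. By the implicit function theorem, each set $\{\partial_\theta^{j-1}\Psi=0,\ \partial_\theta^j\Psi\ne0\}$ is covered by countably many graphs of analytic functions $\vartheta:U\to(0,1)$ over balls $U$. If $\Psi(v,\vartheta(v))$ is not identically zero, only a null set of points can take the step $\vartheta(v)$. Otherwise the claim applies. A countable union of null sets is null, which completes the proof. □

The local part is the following theorem, whose proof occupies Section 4.

**Theorem 2.** Let $f$ and $M$ be analytic as above, and let $x^*$ be a strict saddle point of $f$. There is a null set $E$ such that every line search sequence converging to $x^*$ has a term in $E$.

**Proof of Theorem 1.** Part 1 follows from Lemma 4. If $e_0$ is affine on $\mathcal A$, the Hessian of $f$ is positive definite everywhere and part 2 is immediate.

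Otherwise, let $E_0$ be the union of the null sets that Theorem 2 assigns to the finitely many strict saddle points. Let $E_{j+1}$ be the set of points from which one step can lead into $E_j$. By Lemma 5, $\bigcup_jE_j$ is null. It contains the starting point of every sequence that converges to a strict saddle point. This proves part 2.

If $\beta\notin\mathcal B$, the Hessian at the limit is also nonsingular, hence positive definite. Lemma 4 gives the rate. □

The result persists when the barrier parameter is lowered in stages.

**Corollary 1.** Let Assumption A and Condition N hold, and fix $\beta_0>\beta_1>\cdots>0$. For almost every initial point, the following holds for every $q$. After any finite numbers of steps with $\beta_0,\dots,\beta_{q-1}$, the iteration with $\beta_q$, if continued indefinitely, satisfies the conclusions of Theorem 1.

**Proof.** The affine case is immediate. Otherwise, there are countably many choices of $q$ and of the numbers of earlier steps. For each choice, apply Lemma 5 finitely many times to the null set of Theorem 1 for $\beta_q$. □

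Dang and Xu initialize with $v^0=h(\bar v)$, where $\bar v\in(0,1)^{n^2}$. If the Hessian of (1) is nonsingular, $h$ is a submersion. Corollary 1 then holds for almost every $\bar v$.

## 4. Sequences converging to a saddle point

In this section we prove Theorem 2. After an affine change of coordinates, we may assume that $x^*=0$ and $M(0)=I$. Put $H=\nabla^2f(0)$, so that $Du(0)=-H$.

We place $0$ in $E$. It then suffices to consider line search sequences that lie in a small ball about $0$ and satisfy $u(x_k)\ne0$ for all $k$. Define

$$g_k=M(x_k)^{1/2}u(x_k),\qquad y_k=g_k/|g_k|,\qquad R_k=M(x_{k+1})^{-1/2}M(x_k)^{1/2},$$

$$B_k=M(x_k)^{-1/2}\left(\int_0^1\nabla^2f\big(x_k+t(x_{k+1}-x_k)\big)\,dt\right)M(x_k)^{-1/2},$$

$$\mu_k=y_k\cdot B_ky_k,\qquad c_k=1/\theta_k,\qquad \sigma_k=c_k|g_{k+1}|/|g_k|.$$

The matrices $B_k$ and $R_k$ are smooth functions of $(x_k,x_{k+1})$, equal to $H$ and $I$ at the origin. The matrix $B_k$ is symmetric, and $R_k=I+O(|g_k|)$.

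Integrating the Hessian along the step gives $g_{k+1}=R_k(I-\theta_kB_k)g_k$. The derivative of $f(x_k+\theta u(x_k))$ at $\theta_k$ equals $|g_k|^2(\theta_k\mu_k-1)$. It is zero if $\theta_k<1$, and nonpositive if $\theta_k=1$. Consequently,

$$c_k=\max\{1,\mu_k\},\qquad \sigma_ky_{k+1}=R_k(c_k-B_k)y_k.\tag{9}$$

In particular, $\mu_k$, $c_k$ and $\sigma_k$ are uniformly bounded, and $\theta_k\ge\theta_{\min}>0$.

The next lemma adapts the monotonicity argument used for steepest descent on quadratic functions (Akaike, 1959; Forsythe, 1968; Faber, Liesen & Tichý, 2023). The bound on the step produces an additional term, which has a favorable sign.

**Lemma 6.** If $x_k\to0$, then $\sigma_k$ has a limit $\sigma\ge0$. If $\sigma>0$, then $c_{2k}\to c$ and $c_{2k+1}\to c'$, where $c,c'\ge1$ and $\sigma^2\le cc'$. Moreover, with

$$p(\lambda)=(c-\lambda)(c'-\lambda)-\sigma^2,\qquad s=c+c',\tag{10}$$

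we have $p(H)y_k\to0$ and $(s-2)(c_k-\mu_k)\to0$.

**Proof.** Since $B_{k+1}=B_k+O(|g_k|)$, equation (9) and the symmetry of $B_k$ give

$$\begin{aligned}\sigma_k\sigma_{k+1}\,y_{k+2}\cdot y_k&=\sigma_ky_{k+1}\cdot(c_{k+1}-B_k)y_k+O(|g_k|)\\&=\sigma_k^2+(c_{k+1}-c_k)(c_k-\mu_k)+O(|g_k|).\end{aligned}$$

Therefore

$$|\sigma_{k+1}y_{k+2}-\sigma_ky_k|^2+2(c_{k+1}-c_k)(c_k-\mu_k)=\sigma_{k+1}^2-\sigma_k^2+O(|g_k|).\tag{11}$$

The second term on the left is nonnegative: if $c_k\ne\mu_k$, then $\mu_k<c_k=1\le c_{k+1}$. By Lemma 4, $\sum_k|g_k|<\infty$. Summing (11) shows that both terms on the left are summable and that $\sigma_k$ converges.

Assume that $\sigma>0$. Then $y_{k+2}-y_k\to0$. Since $B_k\to H$, also $c_{k+2}-c_k\to0$. Two applications of (9) give

$$(c_{k+1}-H)(c_k-H)y_k-\sigma^2y_k\to0.\tag{12}$$

Let $(y,\bar c,\bar c')$ be a limit point of $(y_k,c_k,c_{k+1})$, and put $\mu=y\cdot Hy$. There are two cases.

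- If $\bar c>\mu$, then $\bar c=1$. The second term in (11) tends to zero, so $\bar c'=1$.
- If $\bar c=\mu$, then $|(\mu-H)y|=\sigma>0$, so $y$ is not an eigenvector. By (12), the roots of $(\bar c-\lambda)(\bar c'-\lambda)-\sigma^2$ are two distinct eigenvalues of $H$. This leaves finitely many possibilities for $\bar c+\bar c'$ and $\bar c\bar c'$.

Thus $c_k$ has finitely many limit points. Since $c_{k+2}-c_k\to0$, its even and odd subsequences converge. The two cases show that $(s-2)(c_k-\mu_k)\to0$, and (12) gives $p(H)y_k\to0$. Finally, $|g_{k+2}|/|g_k|\to\sigma^2/(cc')$ and $g_k\to0$, so $\sigma^2\le cc'$. □

We next compare two sequences, marking the second with a tilde. Put

$$\delta_k=x_k-\tilde x_k,\qquad r_k=\min\{|g_k|,|\tilde g_k|\},\qquad z_k=r_k|\mu_k-\tilde\mu_k|,\qquad \ell_k=\max\{|x_k|,|\tilde x_k|\}.$$

**Lemma 7.** If the ball is small enough, there are constants $C$ and $L\ge2$ such that

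$$r_k|\theta_k-\tilde\theta_k|\le z_k,\qquad r_k|y_k-\tilde y_k|+z_k\le C|\delta_k|,\qquad |\delta_{k+1}|\le L|\delta_k|.\tag{13}$$

Moreover, for some $\hat\theta_k\in\{\theta_k,\tilde\theta_k\}$ and $\hat y_k\in\{y_k,\tilde y_k\}$,

$$\delta_{k+1}=(I-\hat\theta_kH)\delta_k+(\theta_k-\tilde\theta_k)r_k\hat y_k+O(\ell_k|\delta_k|).\tag{14}$$

**Proof.** The first inequality follows from (9). The identity

$$|g_k-\tilde g_k|^2=(|g_k|-|\tilde g_k|)^2+|g_k||\tilde g_k||y_k-\tilde y_k|^2$$

gives $r_k|y_k-\tilde y_k|\le C|\delta_k|$. The definition of $\mu_k$ then gives $z_k\le C(|\delta_k|+r_k|\delta_{k+1}|)$.

By symmetry, assume that $r_k=|\tilde g_k|$. We have

$$\delta_{k+1}=\delta_k+\theta_k\big(u(x_k)-u(\tilde x_k)\big)+(\theta_k-\tilde\theta_k)u(\tilde x_k),$$

so $|\delta_{k+1}|\le C(|\delta_k|+z_k)$. In a small ball, the term containing $r_k|\delta_{k+1}|$ can be absorbed on the left. This proves (13). To obtain (14), substitute

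$$u(x_k)-u(\tilde x_k)=-H\delta_k+O(\ell_k|\delta_k|),\qquad u(\tilde x_k)=r_k\big(\tilde y_k+O(\ell_k)\big).\qquad\square$$

We shall use the following criterion. Suppose that $\Pi\ne0$ is an orthogonal projection and that any two points of a set satisfy

$$|\Pi(x-\tilde x)|\le|(I-\Pi)(x-\tilde x)|.\tag{15}$$

Then the set is a Lipschitz graph over a subset of the proper subspace $\ker\Pi$, and is therefore null.

In the next two proofs, implied constants do not depend on $k$, on the sequences, or on the small number $\eta$. The first lemma handles the case $\sigma=0$.

**Lemma 8.** For sufficiently small $\eta>0$, the starting points of the line search sequences satisfying

$$|x_k|\le\eta L^{-k},\qquad |g_{k+1}|\le\tfrac12|g_k|\qquad\text{for all }k\ge0\tag{16}$$

form a null set.

**Proof.** Let $\Pi$ be the orthogonal projection onto the eigenspace of a negative eigenvalue $-\lambda$ of $H$. Put $\Lambda=1+\theta_{\min}\lambda>1$. From

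$$g_{k+1}=(I-\theta_kH)g_k+O(\eta L^{-k}|g_k|)$$

we get $|\Pi g_k|\le|\Pi g_{k+1}|+C\eta L^{-k}|g_k|$. Summing over later indices and using (16) gives $|\Pi y_k|=O(\eta L^{-k})$.

For two such sequences, (13) and (14) now imply

$$|\Pi\delta_{k+1}|\ge\Lambda|\Pi\delta_k|-C\eta L^{-k}|\delta_k|\ge\Lambda|\Pi\delta_k|-C\eta|\delta_0|.$$

Since $\delta_k$ is bounded, this forces $|\Pi\delta_0|\le C\eta|\delta_0|/(\Lambda-1)$. For small $\eta$, inequality (15) follows. □

For the case $\sigma>0$, call a triple $\tau=(c,c',\sigma)$ *admissible* if $c,c'\ge1$, $\sigma>0$ and $\sigma^2\le cc'$. Define $p$ and $s$ by (10). Let $\bar c_k=c$ for even $k$ and $\bar c_k=c'$ for odd $k$. A line search sequence is *$\eta$-close to $\tau$* if, for all $k\ge0$, each of

$$|x_k|,\qquad|c_k-\bar c_k|,\qquad|\sigma_k-\sigma|,\qquad|p(H)y_k|,\qquad|(s-2)(c_k-\mu_k)|\tag{17}$$

is at most $\eta$.

**Lemma 9.** For each admissible $\tau$ there is $\eta>0$ such that the starting points of the sequences $\eta$-close to $\tau$ form a null set.

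**Proof.** Take two such sequences, with $\eta<\sigma/2$. We first show that the difference between their Rayleigh quotients is not amplified:

$$|\mu_{k+1}-\tilde\mu_{k+1}|\le|\mu_k-\tilde\mu_k|+O\big(\eta|y_k-\tilde y_k|+|\delta_k|\big).\tag{18}$$

Call a quantity *regular* if it is $O(1)$ on both sequences and its two values differ by $O(|y_k-\tilde y_k|+|\delta_k|)$. Call it *small* if it is $O(\eta)$ on both and its two values differ by $O(\eta|y_k-\tilde y_k|+|\delta_k|)$. The product of a small and a regular quantity is small.

By (9) and (13), the quantities $y_k$, $\mu_k$, $c_k$, $\sigma_k^{\pm1}$ and $y_{k+1}$ are regular. The following quantities are small.

- The matrices $B_k-H$, $B_{k+1}-H$ and $R_k-I$, by (13). Hence $y_k\cdot(H-\mu_k)y_k$ and $\sigma_ky_{k+1}-(c_k-H)y_k$ are small as well.
- The numbers $y_k\cdot H^jp(H)y_k$, $j=0,1$. Their differences equal $(y_k-\tilde y_k)\cdot H^jp(H)(y_k+\tilde y_k)$, and (17) applies.
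- The number $(2c_k-s)(c_k-\mu_k)^2$. It equals $(2-s)(c_k-\mu_k)^2$, because $c_k=1$ whenever $c_k\ne\mu_k$. Factoring the difference of squares, we can again apply (17).

Since $p(\lambda)=\lambda^2-s\lambda+p(0)$, direct expansion gives the polynomial identity

$$(c_k-\lambda)^2(\lambda-\mu_k+2c_k-s)=(2c_k-s)(c_k-\mu_k)^2+(\lambda-\mu_k)\big(p(\lambda)+\alpha_k\big),$$

where $\alpha_k=c_k^2-p(0)+(2c_k-s)(\mu_k-2c_k)$ is regular. Substitute $H$ for $\lambda$ and evaluate the quadratic form at $y_k$. The right side is small. Up to a small quantity, the left side equals $\sigma_k^2(\mu_{k+1}-\mu_k+2c_k-s)$. Thus, up to a small quantity,

$$\mu_{k+1}=s+\mu_k-2\max\{1,\mu_k\}=s-1-|\mu_k-1|.$$

The last expression is $1$-Lipschitz in $\mu_k$, which proves (18).

We have $r_k=O(\eta)$ and $r_{k+1}\le(\sigma/\bar c_k+O(\eta))r_k$. Multiplying (18) by $r_{k+1}$ and using (13) gives

$$z_{k+1}\le(\sigma/\bar c_k)z_k+O(\eta|\delta_k|).$$

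Since $\sigma^2\le cc'$, it follows that

$$z_{k+2}\le z_k+O(\eta|\delta_k|).\tag{19}$$

Now put

$$G=(I-H/c)(I-H/c')=\frac{p(H)+\sigma^2I}{cc'}.$$

Let $\Pi$ be the orthogonal projection onto the eigenspaces of $G$ whose eigenvalues have modulus greater than one. Let $\Lambda>1$ be the least such modulus. We have $\Pi\ne0$, because $H$ has a negative eigenvalue. The operator $p(H)$ is invertible on the range of $\Pi$, because $\sigma^2\le cc'$. Hence $|\Pi y_k|$ and $|\Pi\tilde y_k|$ are $O(\eta)$.

Write $a_k=|\Pi\delta_k|$ and $b_k=|(I-\Pi)\delta_k|$. Applying (14) twice, and using (13) and (19), we obtain a constant $C$ such that $z_k\le C(a_k+b_k)$ and

$$\begin{aligned}a_{k+2}&\ge\Lambda a_k-C\eta(a_k+b_k),\\ b_{k+2}&\le b_k+Cz_k+C\eta(a_k+b_k),\\ z_{k+2}&\le z_k+C\eta(a_k+b_k).\end{aligned}$$

Choose $K>0$ with $1+C/K<\Lambda$. Put $n_k=b_k+Kz_k$ and $K'=1+2CK$. If $n_k\le K'a_k$, these inequalities give

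$$a_{k+2}\ge(\Lambda-O(\eta))a_k,\qquad n_{k+2}\le(1+C/K+O(\eta))K'a_k.$$

For sufficiently small $\eta$, the inequality $n_k\le K'a_k$ therefore passes from $k$ to $k+2$, and $a_k$ grows by a fixed factor greater than one.

If $a_0>b_0$, then $n_0\le K'a_0$, and so $a_{2k}\to\infty$. This is impossible, because both sequences are bounded. Hence (15) holds. □

**Proof of Theorem 2.** Let $x_k\to0$ with $u(x_k)\ne0$ for all $k$, and apply Lemma 6.

If $\sigma=0$, then $|g_{k+1}|\le|g_k|/(2L)$ for large $k$. Consequently $|x_k|\le\sum_{j\ge k}|u(x_j)|=O(|g_k|)$, and some tail of the sequence satisfies (16). That tail starts in the null set of Lemma 8.

For each admissible $\tau$, let $\eta(\tau)$ be given by Lemma 9. If the limiting triple $\tau'$ of a sequence is near $\tau$, Lemma 6 shows that the upper limits of the quantities (17) are $O(|\tau'-\tau|)$. So $\tau$ has a neighborhood such that every sequence with limiting triple in it has a tail, starting at an even index, that is $\eta(\tau)$-close to $\tau$. Countably many of these neighborhoods cover all admissible triples.

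Let $E$ be the union of the corresponding null sets, the null set of Lemma 8, and $\{0\}$. This set has the required property. □

## 5. Consequences for the traveling salesman problem

We return to the objective (1). A second-order condition is enough to force the limit toward a tour, even when $e_0$ is not concave. The argument uses concavity along the edge directions of the polytope, an idea found in Tardella (1989).

**Theorem 3.** Let $n\ge3$, $0\le d_{ij}\le D$ and $\rho>2D$. Suppose that Condition N holds and that

$$0<\beta<\frac{\rho-2D}{10n^2}.$$

For almost every $v^0$, the sequence (6) converges to a matrix whose entries differ by at most $n^2\beta/(\rho-2D)<0.1$ from those of a permutation matrix. For all large $k$, rounding $v^k$ at the threshold $0.9$ gives this permutation matrix.

**Proof.** By Theorem 1, we may assume that the Hessian at the limit $v$ is positive semidefinite. Put $\nu=\beta/(\rho-2D)$. Form the bipartite graph on cities and positions whose edges are the pairs with $v_{ik}>\nu$.

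Suppose that this graph contains a cycle of length $2l$. Let $X\in V$ have alternating entries $\pm1$ on the cycle and zeros elsewhere. It has $l$ nonzero columns, each containing one $+1$ and one $-1$. Hence $e_0(X)\le2lD-\rho l$, and

$$X^{\mathrm T}\nabla^2f(v)X=2e_0(X)+\beta\sum_{i,k}\frac{X_{ik}^2}{v_{ik}}<-2l(\rho-2D)+\frac{2l\beta}{\nu}=0.$$

This is a contradiction. The graph is therefore a forest, and it contains at most one perfect matching.

By Birkhoff's theorem, $v$ is a convex combination of permutation matrices. Those that use an entry outside the forest have total weight at most $n^2\nu<0.1$. Thus one permutation matrix has weight at least $1-n^2\nu$, and both assertions follow. □

The threshold $2D$ does not depend on $n$, whereas concavity of $e_0$ can require $\rho\ge nD$. To see this, take $n$ even and two equal clusters, with distance $0$ within clusters and $D$ between them. Let $X_{ik}=\pm(-1)^k$, with the sign determined by the cluster of $i$. Then $X\in V$ and $e_0(X)=n^2(nD-\rho)/2$.

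The following examples show that both exceptional sets in Theorem 1 are needed.

**Example 1.** At the matrix with all entries $1/n$, the derivative $\partial f/\partial v_{ik}$ depends only on $i$. This matrix is therefore stationary for every instance, and the sequence starting there is constant. Under the hypotheses of Theorem 3, the preceding proof shows that it is a strict saddle point. So the null set of starting points cannot be removed.

**Example 2.** Let $n=3$, $d_{ii}=0$, $d_{ij}=1$ for $i\ne j$, $\rho=2$ and $\bar\theta=1$. On $P$, the objective equals $-|v|^2/2$ up to a constant, so Condition N holds. If $u(v)\neq0$ and $0\le\theta<1$, then

$$\frac{d}{d\theta}f(v+\theta u)=-\theta|u|^2+\beta\big(\ln(v+\theta u)-\ln h(v)\big)\cdot u<0.$$

Hence the iteration is $v\mapsto h(v)$.

Let $v(s)$ have diagonal entries $s$ and off-diagonal entries $(1-s)/2$, and put $\chi(s)=\ln\frac{2s}{1-s}$. Then

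$$\frac{d}{ds}f(v(s))=3\Big(\beta\chi(s)-\frac{3s-1}{2}\Big),\qquad h(v(s))=v(\psi(s)),\quad\text{where }\ \beta\chi(\psi(s))=\frac{3s-1}{2}.$$

The function $\chi(s)-\frac{3s-1}{3s(1-s)}$ equals $\ln2-2/3>0$ at $s=1/2$, and tends to $-\infty$ as $s\to1$. Let $s_*\in(1/2,1)$ be a zero, and take $\beta=\frac32s_*(1-s_*)$. The first two derivatives of $f(v(s))$ vanish at $s_*$, and the third is positive. Thus $v^*=v(s_*)$ is not a local minimum point. Also $\psi(s_*)=s_*$, $\psi'(s_*)=1$ and $\psi''(s_*)<0$.

By (5), $Dh(v^*)$ is self-adjoint for the inner product $\langle X,Y\rangle=\beta\sum X_{ij}Y_{ij}/v^*_{ij}$, with Rayleigh quotient $|X|^2/\langle X,X\rangle$. For $X\in V$, the diagonal carries at most two thirds of $|X|^2$, with equality only for multiples of $v'(s_*)$. The diagonal entries of $v^*$ are its largest entries. Hence the quotient equals $1$ in the direction $v'(s_*)$ and lies in $(0,1)$ on its orthogonal complement.

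Use the coordinates $\xi=s-s_*$ along the invariant line and $\zeta$ in that complement. Near $v^*$, there are $\gamma>0$ and $\omega<1$ such that one step satisfies

$$\xi^+=\xi-\gamma\xi^2+O(|\xi|^3+|\xi||\zeta|+|\zeta|^2),\qquad|\zeta^+|\le\omega|\zeta|.$$

For small $\epsilon$, the open set $\{0<\xi<\epsilon,\ |\zeta|<\xi^2\}$ is therefore invariant, and every sequence starting in it converges to $v^*$. So part 3 of Theorem 1 can fail for $\beta\in\mathcal B$.

## 6. Conclusions

Under Assumption A and Condition N, the Lagrange and barrier function algorithm with exact line search converges from almost every start to a second-order stationary point. For all but finitely many barrier parameters, that point is a strict local minimum point and is approached at a linear rate. For the TSP with at least three cities, this answers the question left by Dang and Xu (2001) for every instance and all but at most $(n-1)^2$ values of $\rho$. Any shortening of the search interval removes the restriction on $\rho$.

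We have not determined whether Condition N is necessary when $\bar\theta=1$. The analysis does not cover approximate multipliers or the Armijo search used in the experiments of Dang and Xu, and it gives no bound on the length of the resulting tour.
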